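# The smallest Small–Ball Probability that can be estimated from random curves with independent principal components

Claude

*Autonomous unpublished manuscript*

**Abstract**

Counting the curves of a sample of size $n$ that fall in a ball is useless when the ball has probability much smaller than $1/n$. This work determines how much further one can go for centered Hilbert–valued curves with independent principal components, when eigenfunctions, eigenvalues and score distributions are all unknown. The eigenvalues are assumed to be of order $j^{-\alpha}$ with $\alpha>3/2$, without any condition on their spacing. The center of the ball is either a new observation or a smooth curve at which the score densities are bounded below. For each $\varepsilon>0$, if the scores have enough moments and smooth enough densities, a minimum distance estimator has vanishing relative error for probabilities as small as $\exp(-n^{1/3-\varepsilon})$. No estimator has this property, uniformly over the model, at $\exp(-n^{1/3+\varepsilon})$. The main tool is a quantitative Darmois–Skitovich theorem that needs neither eigenvalue gaps nor a lower bound on non–Gaussianity.

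*Keywords:* Hilbert random elements, Karhunen–Loève expansion, surrogate density, relative error, minimax threshold

## 1 Introduction

A random curve $X$ has no density, and functional statistics replaces it with the small–ball probability (SmBP) $\varphi(x,h)=\mathbb P(\|X-x\|\le h)$, as $h\to0$. This quantity underlies modes (Gasser et al. [1998]), surrogate densities (Delaigle and Hall [2010], Ferraty et al. [2012]) and the rates of kernel methods (Ferraty and Vieu [2006]). When the law of $X$ is known there is a precise theory: see Lifshits [1997] for series with independent terms and Mourtada [2026] for general Gaussian measures. In statistics the law is unknown, and the SmBP is useful only if it can be estimated with small *relative* error.

The empirical frequency achieves this only when $n\varphi(x,h)\to\infty$, which for the usual processes confines $h$ to a negative power of $\log n$. Factorizations are an attempt to do better. Delaigle and Hall [2010] assume independent principal components (PCs) and approximate $\log\varphi$ through their marginal densities. Bongiorno and Goia [2017] and Aubin et al. [2022] work with

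$$\varphi(x,h)\sim f_d(\Pi_dx)\,V_d(h)\,C_d(x,h),\tag{1}$$

where $f_d$ is the density of the first $d$ PCs, $V_d(h)$ is the volume of a $d$–dimensional ball and $C_d$ is a correction factor. Aubin et al. [2022] recommend the adjusted pseudo–density $\psi_d=f_dC_d$ and estimate it for fixed $d$ and $h$, at the rate $n^{-2p/(2p+d)}$ in qu adratic mean under smoothness $p$. As $h\to0$, however, $C_d$ vanishes and depends on a growing number of PCs. A basic question is therefore left open: *how small a ball can be measured with $n$ curves?*

This work answers it, at the level of the exponent, for independent PCs. Let the eigenvalues be of order $j^{-\alpha}$, $\alpha>3/2$, and put

$$D=D(h)=h^{-2/(\alpha-1)}.\tag{2}$$

Then $-\log\varphi(x,h)$ is of order $D$. Under the moment, smoothness and center conditions of Section 2, it is shown that slightly more than $D^3$ curves suffice to estimate $\varphi(x,h)$ with vanishing relative error, and that slightly fewer do not. The critical radius is thus $n^{-(\alpha-1)/6}$, up to arbitrarily small powers of $n$. For the Brownian spectrum it is $n^{-1/6}$, against $(\log n)^{-1/2}$ for the empirical frequency.

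The difficulty is the unknown basis. Close eigenvalues prevent the covariance from identifying it. Independence identifies it only along non–Gaussian directions, by the Darmois–Skitovich theorem (Kagan et al. [1973], Comon [1994]). Accordingly, results on independent component analysis work in fixed dimension (Chen and Bickel [2005], Samworth and Yuan [2012]) or keep the scores away from Gaussianity (Goyal et al. [2014], Auddy and Yuan [2025]). Here the basis may be impossible to recover, and it is proved that the SmBP can be recovered nonetheless.

Several ingredients are borrowed. Fitting independent components through characteristic functions goes back to Eriksson and Koivunen [2003] and Chen and Bickel [2005]. The differential expression that measures non–Gaussianity is that of Tikhomirov [1980]. The passage from Laplace transforms to balls is the classical tilting argument, as in Lifshits [1997]. The lower bound uses the moment–matching hidden direction of Diakonikolas et al. [2017].

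Section 2 describes the model. Section 3 gives a comparison principle for SmBPs, Section 4 derives the estimator from it, and Section 5 shows that the exponent is optimal. All proofs are in the Appendix.

## 2 Preliminaries: the model and the centers

Let $H=\mathcal L^2_{[0,1]}$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Fix $\alpha>3/2$, an integer $m\ge4$ and $M\ge1$. Denote by $\mathcal P$ the set of laws of $X=\sum_{j\ge1}\sqrt{\lambda_j}Z_j\xi_j$, where $\{\xi_j\}$ is any orthonormal basis of $H$ and the following assumptions hold for every $j$.

**A.1** $M^{-1}j^{-\alpha}\le\lambda_j\le Mj^{-\alpha}$.

**A.2** The $Z_j$ are independent, with mean zero, variance one and $\mathbb E|Z_j|^m\le M$.

**A.3** $|\mathbb Ee^{i\tau Z_j}|\le(1+\tau^2/M)^{-m/2}$ for all real $\tau$.

The scores need not be symmetric, identically distributed or non–Gaussian. For $M$ large, A.3 holds whenever their densities have $m$ derivatives with uniformly bounded $L^1$ norms. Gaussian and logistic laws, finite Gaussian mixtures and Student laws with more than $m$ degrees of freedom are examples. Conversely, A.3 implies that the density $f_{Z_j}$ is uniformly bounded and uniformly Lipschitz.

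For $P\in\mathcal P$ write $\varphi_P$ for its SmBP and $\Sigma_P$ for its covariance operator, and set

$$\sigma_P(\omega)^2=\langle\Sigma_P\omega,\omega\rangle,\qquad\Phi_P(\omega)=\mathbb Ee^{i\langle X,\omega\rangle}.$$

The Marcinkiewicz–Zygmund inequality and the bound $\prod_j(1+a_j)\ge1+\sum_ja_j$ give

$$\mathbb E|\langle X,\omega\rangle|^m\le C\sigma_P(\omega)^m,\qquad|\Phi_P(\omega)|\le(1+\sigma_P(\omega)^2/M)^{-m/2}.\tag{3}$$

A center $x$ is called *admissible for $P$* in either of two cases.

**C.1** $x$ is fixed, and its coordinates $x_j=\langle x,\xi_j\rangle$ satisfy $\sum_jx_j^2/\lambda_j\le M$ and $f_{Z_j}(x_j/\sqrt{\lambda_j})\ge1/M$ for all $j$.

**C.2** $x=X'$ is a copy of $X$, independent of the sample.

Case C.1 includes the classical problem $x=0$ when the score densities are bounded below at zero. Case C.2 is the one needed to rank or classify new curves. In both cases

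$$\mathbb E|\langle x,\omega\rangle|^m\le C\sigma_P(\omega)^m.\tag{4}$$

## 3 A comparison principle for the SmBP

The first result identifies the scale of the problem.

**Proposition 1** *Let $m\ge300$. As $h\to0$, uniformly over $P\in\mathcal P$ and its admissible centers, $-\log\varphi_P(x,h)\ge cD$ for a constant $c>0$, and $-\log\varphi_P(x,h)=O_{\mathbb P}(D)$.*

Consider now the distance

$$\varrho(P,Q)=\sup_{\omega\in H}\frac{|\Phi_P(\omega)-\Phi_Q(\omega)|}{(1+\|\omega\|)^{1/\alpha}},$$

which involves only one–dimensional projections. Within $\mathcal P$, polynomial closeness in $\varrho$ controls the ratio of two exponentially small probabilities.

**Theorem 2** *Let $0<\varepsilon\le1$ and $m\ge300/\varepsilon$. As $h\to0$,*

$$\varphi_Q(x,h)/\varphi_P(x,h)\to1\quad\text{in probability},$$

*uniformly over $P,Q\in\mathcal P$ with $\varrho(P,Q)\le D^{-3/2-2\varepsilon}$ and over the centers admissible for $P$.*

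The two laws may have entirely different eigenfunctions. The reason this does no harm is Lemma 6. For each PC of $P$, multiply its non–Gaussianity by the sine of its angle to the nearest PC of $Q$. The lemma bounds the sum of these products by the number of relevant PCs times the error on the projections, with no square root lost. Thus each PC is either shared by the two laws, or so close to Gaussian that its direction does not matter.

## 4 Nonparametric Estimate

Given an i.i.d. sample $X_1,\dots,X_n$ from $P$, let $\Phi_n(\omega)=n^{-1}\sum_le^{i\langle X_l,\omega\rangle}$ and

$$\Delta_n(Q)=\sup_{\omega\in H}\frac{|\Phi_n(\omega)-\Phi_Q(\omega)|}{(1+\sigma_Q(\omega))(1+\|\omega\|)^{1/\alpha}}.$$

Choose $\widehat P_n\in\mathcal P$ with $\Delta_n(\widehat P_n)\le\inf_{\mathcal P}\Delta_n+1/n$. Since $\Delta_n$ is continuous for the quadratic Wasserstein distance, a measurable choice is the first such element of a fixed countable dense subset of $\mathcal P$. Define

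$$\widehat\varphi_n(x,h)=\varphi_{\widehat P_n}(x,h).$$

The same fitted law serves all centers and radii, and no bandwidth or truncation dimension is selected.

**Theorem 3** *Let $0<\varepsilon\le1$ and $m\ge300/\varepsilon$. If $h_n\to0$ and $n\ge D(h_n)^{3+5\varepsilon}$, then for every $a>0$*

$$\sup\ \mathbb P\left(\left|\frac{\widehat\varphi_n(x,h_n)}{\varphi_P(x,h_n)}-1\right|>a\right)\to0,$$

*where the supremum is over $P\in\mathcal P$ and its admissible centers.*

In the same range, the surrogate density ratio $\varphi(x,h_n)/\varphi(x',h_n)$ of two admissible centers is estimated with vanishing relative error. Wherever (1) holds, $\widehat\varphi_n/V_d$ estimates the adjusted pseudo–density $\psi_d$ in the same sense, correction factor included.

Some structural assumption is indispensable. If $\varphi=\varphi_P(x,h)$, the mixture $(1-\varphi)P+\varphi P(\cdot\mid\|X-x\|\le h)$ nearly doubles the SmBP, and it cannot be distinguished from $P$ when $n\varphi\to0$.

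## 5 Optimality of the exponent

**Theorem 4** *Let $0<\varepsilon\le1$, $m\ge4$, and let $M$ be large enough in terms of $\alpha$ and $m$. Suppose that $h_n\to0$ and $n\le D(h_n)^{3-\varepsilon}$. Then, both for $x=0$ and for $x=X'$, every estimator $T_n$ based on the sample and on $x$ satisfies*

$$\liminf_{n\to\infty}\ \sup_P\ \mathbb P\left(\left|\log\frac{T_n}{\varphi_P(x,h_n)}\right|\ge D(h_n)^{\varepsilon/4}\right)\ge\frac12,$$

*where the supremum is over the $P\in\mathcal P$ for which $x$ is admissible.*

The exponent has a simple origin. A departure from Gaussianity of size $\theta$, along an unknown direction of a $D$–dimensional eigenspace, goes unnoticed if $n\theta^2\ll D$. About $D$ such departures change $\log\varphi$ by about $D\theta$, and so the undetectable change is $\sqrt{D^3/n}$.

The results have some limits. Theorem 3 treats the mean as known, and its moment condition excludes heavy tails such as the Student law with five degrees of freedom simulated by Aubin et al. [2022]. No claim is made on the cost of computing $\widehat P_n$. The lower bound uses repeated eigenvalues. Whether a spacing condition raises the exponent is left open, as is the range $1<\alpha\le3/2$.

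## A Appendix

Constants $c,C$ depend only on $\alpha,m,M,\varepsilon$, and $D$ is assumed large. The symbol $\gamma_v$ denotes the $N(0,v)$ density, $\gamma=\gamma_1$, and $G$ is an independent standard Gaussian variable. The proofs rely on Lemma 7, stated and proved in Section A.3.

### A.1 Proofs of the results of Section 3

**Proof of Theorem 2.** Multiply curves, center and radius by $D^{\alpha/2}$. The eigenvalues become of order $(D/j)^\alpha$, and the ball becomes $\{\|X-x\|^2\le D\}$. Put $K=D^{\varepsilon/60}$, $L=\log D$ and $\mathcal T=[1/L,L]$. Conditionally on $x$, define

$$Y_j=\tfrac t2\langle X-x,\xi_j\rangle^2,\quad\ell_j(t)=-\log\mathbb Ee^{-Y_j},\quad\Lambda_P(t)=-\sum_j\ell_j(t),\quad I_P(t)=\tfrac{tD}2+\Lambda_P(t).$$

Define the same objects for $Q$ in its own eigenbasis. The subscript is dropped in statements that concern both laws. For $t\in\mathcal T$, Lemma 7 applies with $Dt^{1/\alpha}$ in place of $D$.

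FIRST STEP. Take an equispaced grid of $\mathcal T$, including its endpoints, with mesh between $K^{-4}/2$ and $K^{-4}$. With probability tending to one:

(a) $|\Lambda_P-\Lambda_Q|\le K^{-9}$ on the grid;

(b) $\sup_j\ell_j(L)\le CK^2L^2$, $\ -\Lambda(L)\le DL/4$ and $-\Lambda(1/L)\le DL^{-1/(2\alpha)}$;

(c) for each law, at least $D$ indices $j\in(DL^2,2DL^2]$ have $\ell_j(L)\le1$.

Indeed, (a) and the first part of (b) follow from Lemma 7(ii) and a union bound. The rest of (b) follows for $P$ from Lemma 7(i) and Markov's inequality, and then for $Q$ from (a). For (c), Jensen's inequality gives $\ell_j(L)\le L(\lambda_j+x_j^2)/2$. By (4) this has expectation $O(L^{1-2\alpha})$ for the indices considered. The same is true for $Q$, because Lemma 5(ii) shows that the variances of $P$ and $Q$ along the corresponding eigenfunctions differ by $O(1/D)$. Markov's inequality gives (c).

Work on this event. The function $I$ is convex, with $I(0)=0<I(L)$. Lemma 7(i) gives $I(t)\le tD/2-cDt^{1/\alpha}$, so $\min I\le-cD$. On $[0,1/L]$ one has $I\ge\Lambda(1/L)=-o(D)$. Hence the minimizer of $I$ lies in the interior of $\mathcal T$.

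SECOND STEP. For $t\in\mathcal T$, let $\mathbb E_t$ refer to the law tilted by $\exp(-\sum_jY_j)$, under which the $Y_j$ remain independent. For each integer $r\ge1$,

$$\mathbb E_tY_j^r\le C_r\big(\ell_j(t)+\ell_j(t)^r\big).$$

If $\ell_j\le1$, this follows from $y^re^{-y}\le C_r(1-e^{-y})$. Otherwise it follows from $\mathbb E_te^{Y_j}=e^{\ell_j}$. Since $\ell_j$ is increasing in $t$, (b) yields

$$|\Lambda^{(r)}(t)|\le DK^{3r},\qquad V:=t^2\Lambda''(t)\le DK^3,\qquad W:=\sum_j\mathbb E_t|Y_j-\mathbb E_tY_j|^3\le DK^5.\tag{5}$$

For $\operatorname{Re}w>0$ and real $\zeta$, Parseval's identity and A.3 give $|\mathbb Ee^{-w(Z_j-\zeta)^2}|\le C|w|^{-1/2}$. Thus, for the indices in (c), the tilted characteristic function of $Y_j$ has modulus at most $\frac12(b/|\tau|)^{1/2}$, with $b=CL^{1+2\alpha}$.

By Cramér's inequality (Petrov [1975], Chapter I, Theorem 1), a characteristic function bounded by $1/2$ for $|\tau|\ge b$ is bounded by $1-3\tau^2/(32b^2)$ for $|\tau|<b$. The tilted characteristic function $\chi$ of $Y=\sum_j(Y_j-\mathbb E_tY_j)$ therefore satisfies

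$$|\chi(\tau)|\le(1+\tau^2/b^2)^{-cD},\qquad\text{and hence}\qquad V\ge D/K.\tag{6}$$

THIRD STEP. At the minimizer $t$ of $I$ one has $\mathbb E_t\|X-x\|^2=D$, so

$$\varphi(x,h)=e^{I(t)}\,\mathbb E_t\big[e^Y\mathbb I_{\{Y\le0\}}\big]=\frac{e^{I(t)}}{2\pi}\int\frac{\chi(\tau)}{1-i\tau}\,d\tau.$$

Esseen's lemma (Petrov [1975], Chapter V, Lemma 1) states that

$$|\chi(\tau)-e^{-V\tau^2/2}|\le16W|\tau|^3e^{-V\tau^2/3}\qquad\text{for }|\tau|\le V/(4W).$$

This range contains $|\tau|\le K^{-6}/4$, and the integrated error is $O(W/V^2)=o(V^{-1/2})$. By (6), the rest of the integral is $O(\exp(-DK^{-13}))$. Consequently

$$\varphi(x,h)=(1+o(1))\,\frac{e^{\min I}}{\sqrt{2\pi V}}.\tag{7}$$

FOURTH STEP. Fix an integer $r\ge10+60/\varepsilon$. Lagrange interpolation on $r$ consecutive grid points, together with (a) and (5), gives

$$\sup_{\mathcal T}|(\Lambda_P-\Lambda_Q)^{(i)}|\le CK^{4i}(K^{-9}+DK^{-r})\le CK^{4i-9},\qquad i=0,1,2.$$

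So $\min I_P-\min I_Q\to0$. Since $\Lambda''\ge DK^{-2}$ on $\mathcal T$, the two minimizers differ by $O(1/D)$. By (5) with $r=3$, the corresponding values of $\Lambda_P''$ and $\Lambda_Q''$ differ by $O(K^9)=o(DK^{-2})$. The ratio of the two values of $V$ thus tends to one, and (7) concludes. ■

**Proof of Proposition 1.** Take $Q=P$ and $\varepsilon=1$ above. Chernoff's bound gives $\varphi\le e^{\min I}\le e^{-cD}$. For fixed $t$, Lemma 7(i) shows that $-\Lambda(t)\le tD/4$ with probability at least $1-Ct^{1/\alpha-1}$. In that case $I(t)>0$, so the minimizer is smaller than $t$ and $\min I\ge\Lambda(t)\ge-tD/4$. Apply (7) and take $t$ large. ■

### A.2 Proofs of the theorems in Sections 4 and 5

**Proof of Theorem 3.** For $a,b\ge1$, consider the set of $\omega$ with $a\le1+\sigma_P(\omega)<2a$ and $b\le1+\|\omega\|<2b$. On it, $\langle(\Sigma_P+b^{-2})\omega,\omega\rangle\le8a^2$. Apply symmetrization and the contraction principle (Ledoux and Talagrand [1991], Theorem 4.12) to the functions $\sin$ and $\cos-1$. On this set they give

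$$\mathbb E\sup|\Phi_n-\Phi_P|\le\frac{Ca}{\sqrt n}\Big(\sum_j\frac{\lambda_j}{\lambda_j+b^{-2}}\Big)^{1/2}\le\frac{Cab^{1/\alpha}}{\sqrt n}.$$

The region where the denominator of $\Delta_n(P)$ is below $\sqrt n$ is covered by $O(\log^2n)$ such sets. Elsewhere the ratio is at most $2/\sqrt n$. Hence

$$\kappa:=\Delta_n(P)+\Delta_n(\widehat P_n)=O_{\mathbb P}(n^{-1/2}\log^2n).$$

Write $Q=\widehat P_n$, $\sigma=\max(\sigma_P,\sigma_Q)(\omega)$ and $\kappa_\omega=\kappa(1+\|\omega\|)^{1/\alpha}$. Then $|\Phi_P-\Phi_Q|(\omega)\le\kappa_\omega(1+\sigma)$.

Suppose that $\kappa_\omega(1+\sqrt M)\le1/4$ and $\sigma\ge\sqrt M$. At the point $\sqrt M\omega/\sigma$, one characteristic functional has modulus at most $1/4$ by (3), so the other has modulus at most $1/2$. Since $|\Phi_P|\ge1-\sigma_P^2/2$, and likewise for $Q$, this forces $\min(\sigma_P,\sigma_Q)(\omega)\ge\sigma/\sqrt M$. By (3) again, $|\Phi_P-\Phi_Q|(\omega)\le C(1+\sigma)^{-m}$.

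Combining the two bounds gives $|\Phi_P-\Phi_Q|(\omega)\le C\kappa_\omega^{m/(m+1)}$, which is immediate in the excluded cases. So $\varrho(P,\widehat P_n)\le n^{-1/2+1/m}\le D^{-3/2-2\varepsilon}$ with probability tending to one, uniformly in $P$. Apply Theorem 2 conditionally on the sample. ■

**Proof of Theorem 4.** FIRST STEP. Let $N=\lceil D\rceil$. Let $P_0$ be Gaussian with $\lambda_j=(2N)^{-\alpha}$ for $N<j\le3N$ and $\lambda_j=j^{-\alpha}$ otherwise. Call $E$ its eigenspace of dimension $2N$. Put

$$\theta=D^{-1+\varepsilon/3},\qquad g=\sum_{r=0}^4(-1)^r\binom4r\frac{\gamma_{1-r/8}}{\gamma}.$$

The function $g$ is even and bounded. The Fourier transform of $g\gamma$ is $e^{-\tau^2/2}(e^{\tau^2/16}-1)^4$, so $g$ is orthogonal in $L^2(\gamma)$ to the polynomials of degree at most 7. Thus $(1+\theta g)\gamma$ is a centered density with variance one. It lies between $\gamma/2$ and $2\gamma$, and its characteristic function is bounded by $e^{-\tau^2/4}$.

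For an orthonormal family $u=(u_1,\dots,u_N)$ in $E$, let $P_u$ be obtained from $P_0$ by giving this density to the standardized scores along the $u_i$. For any $m$, all these laws belong to $\mathcal P$ and admit the center $0$, once $M$ is large enough.

SECOND STEP. Let $u$ be uniformly distributed. Let $\overline P_i$ be the resulting law of $n+1$ curves when only the directions $u_1,\dots,u_i$ are perturbed. To compare $\overline P_i$ with $\overline P_{i-1}$, reveal $u_1,\dots,u_{i-1}$. What remains is to distinguish $n+1$ standard Gaussian vectors in dimension $p\in(N,2N]$ from vectors perturbed along a common uniform direction.

Let $\rho$ be the inner product of two independent uniform directions, and let $g_k$ be the normalized Hermite coefficients of $g$. The chi–square divergence of this problem is

$$\mathbb E\Big(1+\theta^2\sum_{k\ge8,\ k\text{ even}}g_k^2\rho^k\Big)^{n+1}-1\le Cn\theta^2\,\mathbb E\big[\rho^8e^{Cn\theta^2\rho^2}\big]\le CN^{-3}.$$

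The last inequality holds because $n\theta^2=o(N)$ and $\rho$ has density at most $\sqrt p\,(1-\rho^2)^{(p-3)/2}$. Summing over $i$, the total variation distance between $\overline P_N$ and $P_0^{\otimes(n+1)}$ is $O(N^{-1/2})$.

THIRD STEP. Use the scaling and notation of Section A.1. Let $\lambda\asymp1$ be the rescaled eigenvalue on $E$, and put $v=\lambda t/(1+\lambda t)$ and $\zeta_i=\langle x,u_i\rangle/\sqrt\lambda$. Gaussian convolution gives

$$I_{P_u}(t)-I_{P_0}(t)=\sum_{i\le N}\log\big(1+\theta g_v(\zeta_i)\big),$$

$$g_v(\zeta)=\sum_{r=0}^4(-1)^r\binom4r\Big(1-\frac{rv}8\Big)^{-1/2}\exp\Big(-\frac{rv^2\zeta^2}{2(8-rv)}\Big).$$

Put $F(y)=\sum_r(-1)^r\binom4r(1-ry/8)^{-1/2}$. This is a fourth difference of a function whose fourth derivative is bounded below, so $F(y)\ge cy^4$ on $[0,1]$. Moreover,

$$g_v(0)=F(v),\qquad\mathbb Eg_v(G)=F(v(1-v)).$$

Both are at least $cL^{-4}$ for $t\in\mathcal T$. In this range $g_v$ is bounded and is $CL$–Lipschitz in $v$.

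When $x=X'$ has law $P_u$, the $\zeta_i$ are i.i.d. and within $O(\theta)$ of Gaussian in total variation. Hoeffding's inequality on a grid of mesh $1/N$ in $v$ then applies. For both centers, with $P_u$–probability tending to one,

$$\inf_{\mathcal T}(I_{P_u}-I_{P_0})\ge cD\theta L^{-4}.$$

Let $t_u$ minimize $I_{P_u}$. The proof of Theorem 2, with $Q=P=P_u$ and $m=300$, $\varepsilon=1$, shows that $t_u\in\mathcal T$ and $\varphi_{P_u}\ge e^{I_{P_u}(t_u)}/D$ with probability tending to one. Chernoff's bound gives $\varphi_{P_0}\le e^{I_{P_0}(t_u)}$. Hence, uniformly in $u$,

$$\log\big(\varphi_{P_u}(x,h)/\varphi_{P_0}(x,h)\big)\ge2D^{\varepsilon/4}\quad\text{with probability tending to one.}$$

Finally, consider the event $\{T_n\le\varphi_{P_0}(x,h)\exp(D^{\varepsilon/4})\}$. If its $P_0$–probability is at most $1/2$, the claim holds at $P_0$. Otherwise, by the second step, it has probability at least $1/2-o(1)$ under some $P_u$, and the claim holds there. ■

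### A.3 Technical Lemmas

In this section $0<\varepsilon\le1$, $m\ge300/\varepsilon$, $D$ is any large number, and $P,Q\in\mathcal P$ satisfy $\varrho(P,Q)\le D^{-3/2-\varepsilon}$. Curves and centers are multiplied by $D^{\alpha/2}$, so that

$$|\Phi_P-\Phi_Q|(\omega)\le D^{-1-\varepsilon}(1+\|\omega\|)^{1/\alpha}.\tag{8}$$

Put $\delta=D^{-1-\varepsilon/2}$ and $K=D^{\varepsilon/60}$. Then

$$D\delta=K^{-30},\qquad K^{2-m}\le\delta,\qquad K^{-m}D\delta^{-2}\le K^{-10}.$$

Let $(\lambda_j,\xi_j)$ and $(\mu_k,\eta_k)$ be the rescaled eigenelements of $P$ and $Q$. Define

$$A=(I+\Sigma_P)^{-1/2},\qquad B=(I+\Sigma_Q)^{-1/2},\qquad\mathcal E=A(\Sigma_P-\Sigma_Q)B.$$

Write $a_j,b_k$ for the eigenvalues of $A,B$, and set $s_j^2=1-a_j^2$ and $\tilde s_k^2=1-b_k^2$. By A.1, both $s_j$ and $\tilde s_j$ are of order $\min(1,(D/j)^{\alpha/2})$. In particular $\sum_js_j^2+\sum_k\tilde s_k^2\le CD$.

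Let $\sigma=\max(\sigma_P,\sigma_Q)$, and call $\omega$ *moderate* if $\|\omega\|+\sigma(\omega)\le4$. Set

$$\delta(\omega)=\min\{\delta\sigma(\omega)^{2-1/\alpha},\sigma(\omega)^2\},\qquad\delta_j=\delta(A\xi_j),\qquad\tilde\delta_k=\delta(B\eta_k).$$

Finally, let $\Gamma_P(\omega)=\nabla\Phi_P(\omega)+\Phi_P(\omega)\Sigma_P\omega$, a vector that vanishes for Gaussian laws.

**Lemma 5** *(i) $\frac12(I+\Sigma_P)\le I+\Sigma_Q\le2(I+\Sigma_P)$ and $\|\mathcal E\|\le C\delta$. In particular, $A$ and $B$ map unit vectors to moderate vectors.*

*(ii) For moderate $\omega,\omega'$ and real $\tau$, one has $|\sigma_P^2-\sigma_Q^2|(\omega)\le C\delta(\omega)$ and*

$$|\Phi_P-\Phi_Q|(\tau\omega)+|\langle\Gamma_P(\tau\omega)-\Gamma_Q(\tau\omega),\omega'\rangle|\le C\delta(\omega)\tau^2.$$

*(iii) $\sum_j\delta_j+\sum_k\tilde\delta_k\le CD\delta$.*

**Proof.** Let $0\le r\le3$ and $b\ge1$. Suppose that $\omega_0,\dots,\omega_r$ have norm at most $b$ and that $\sigma(\omega_i)\le4$ for $i\ge1$. Consider $(\Phi_P-\Phi_Q)(\omega_0+\sum_iy_i\omega_i)$ on $[-1,1]^r$. It is bounded by $CD^{-1-\varepsilon}b^{1/\alpha}$ because of (8), and its derivatives up to order $m$ are bounded by $C$ because of (3). The Landau–Kolmogorov interpolation inequality gives

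$$|\partial_{\omega_1}\cdots\partial_{\omega_r}(\Phi_P-\Phi_Q)(\omega_0)|\le C(D^{-1-\varepsilon}b^{1/\alpha})^{1-3/m}\le C\delta b^{1/\alpha}.\tag{9}$$

With $r=2$ and $\omega_0=0$, this bounds $|\langle(\Sigma_P-\Sigma_Q)\omega_1,\omega_2\rangle|$. The choice $b=4$ proves (i).

For (ii), put $\omega_1=\omega/\sigma(\omega)$ and $b=16/\sigma(\omega)$. The variance bound is (9) with $\omega_2=\omega_1$. Next, the function

$$y\mapsto\langle\Gamma_P(y\omega_1),\omega'\rangle=\partial_{\omega'}\Phi_P(y\omega_1)+y\,\Phi_P(y\omega_1)\langle\Sigma_P\omega_1,\omega'\rangle$$

vanishes at zero together with its derivative, and it is bounded by $Cy^2$. Consider its difference with the analogous function for $Q$.

For $|y|\le1$, (9) bounds the second derivative of this difference by $C\delta b^{1/\alpha}$. For $|y|\ge1$, (9) bounds the difference itself by $C\delta(|y|b)^{1/\alpha}|y|$. So it is at most $C\min(1,\delta b^{1/\alpha})y^2$ for all $y$. The same argument applies to $(\Phi_P-\Phi_Q)(y\omega_1)$. Taking $y=\tau\sigma(\omega)$ proves (ii).

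For (iii), the variance bound implies, for moderate $\omega$,

$$\sigma(\omega)\le C(\sigma_P(\omega)+\delta^\alpha).\tag{10}$$

Let $J=\lceil D\delta^{-2}\rceil$. For $j\le J$ one has $s_j\ge c\delta^\alpha$, and hence $\delta_j\le C\delta s_j^{2-1/\alpha}$. These terms sum to at most $CD\delta$, because $\alpha-1/2>1$.

By (10), the compression of $\Sigma_Q$ to the span of $\{\xi_j\}_{j>J}$ has norm at most $C\delta^{2\alpha}$. By the min–max principle, its $k$th eigenvalue is also at most $M(D/k)^\alpha$. Its trace is therefore at most $CD\delta^{2\alpha-2}\le CD\delta$. The same bound holds for $\sum_{j>J}\lambda_j$, so $\sum_{j>J}\delta_j\le CD\delta$. The sum of the $\tilde\delta_k$ is treated symmetrically. ■

Let $c_j$ be the characteristic function of $\langle X,A\xi_j\rangle=s_jZ_j$, and put

$$S_j(\tau)=c_j'(\tau)+s_j^2\tau c_j(\tau),\qquad N_j=\sup_{\tau\ne0}\frac{|S_j(\tau)|}{\tau^2}\le Cs_j^3.$$

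Define $\tilde S_k$ and $\tilde N_k$ in the same way for $Q$. With $U_{jk}=\langle\xi_j,\eta_k\rangle$, set

$$\rho_j^2=1-\max_kU_{jk}^2,\qquad\tilde\rho_k^2=1-\max_jU_{jk}^2.$$

**Lemma 6** $\ \sum_jN_j\rho_j+\sum_k\tilde N_k\tilde\rho_k\le CD\delta$.

**Proof.** The operators $R=A^{-1}B$ and $\overline R=AB^{-1}$ have norm at most 2, and $R-\overline R=\mathcal E$. Their entries in the bases $\{\xi_j\}$, $\{\eta_k\}$ are

$$R_{jk}=U_{jk}b_k/a_j,\qquad\overline R_{jk}=U_{jk}a_j/b_k.$$

Thus $R_{jk}\overline R_{jk}=U_{jk}^2$, and $U_{jk}$ lies between $R_{jk}$ and $\overline R_{jk}$. It follows that each row and column of $R$ and of $\overline R$ is within $C\delta$, in $\ell^2$, of the corresponding one of $U$.

By independence of the scores under each law,

$$\langle\Gamma_P(\tau B\eta_k),A\xi_j\rangle=S_j(\tau R_{jk})\prod_{l\ne j}c_l(\tau R_{lk}),\qquad\langle\Gamma_Q(\tau B\eta_k),A\xi_j\rangle=\tilde S_k(\tau)\overline R_{jk}.$$

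Apply Lemma 5(ii) with $\omega'$ ranging over the image of the unit ball under $A$. This gives

$$\sum_j\Big|\tilde S_k(\tau)\overline R_{jk}-S_j(\tau R_{jk})\prod_{l\ne j}c_l(\tau R_{lk})\Big|^2\le C\tilde\delta_k^2\tau^4.\tag{11}$$

Divide by $\tau^4$ and let $\tau$ approach the supremum that defines $\tilde N_k$. Then do the same with $P$ and $Q$ exchanged. One obtains nonnegative arrays $e,e'$ such that

$$\tilde N_k|\overline R_{jk}|\le N_jR_{jk}^2+e_{jk},\qquad\sum_je_{jk}^2\le C\tilde\delta_k^2,$$

$$N_j|R_{jk}|\le\tilde N_k\overline R_{jk}^2+e'_{jk},\qquad\sum_k(e'_{jk})^2\le C\delta_j^2.$$

Substituting the second inequality into the first yields

$$\tilde N_k|\overline R_{jk}|(1-U_{jk}^2)\le e_{jk}+|R_{jk}|e'_{jk}.$$

In column $k$ of $U$, every entry other than a largest one has $U_{jk}^2\le1/2$. Taking the $\ell^2$ norm over those entries,

$$\tilde N_k\tilde\rho_k\le C\delta\tilde N_k+C\tilde\delta_k+2\sum_j|R_{jk}|e'_{jk}.$$

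Now sum over $k$. The Cauchy–Schwarz inequality gives $\sum_k|R_{jk}|e'_{jk}\le C\delta_j$, and Lemma 5(iii) bounds the total by $CD\delta$. The other sum is symmetric. ■

For a center $x$ admissible for $P$, let

$$\ell_j=-\log\mathbb E\big[e^{-\langle X-x,\xi_j\rangle^2/2}\,\big|\,x\big].$$

Define $\tilde\ell_k$ in the same way from $Q$ and $\eta_k$, with the same center $x$.

**Lemma 7** *(i) Both $\sum_j\ell_j$ and $\sum_k\tilde\ell_k$ are at least $cD$, and $\mathbb E\sum_j\ell_j\le CD$.*

*(ii) With probability at least $1-CK^{-10}$,*

$$\Big|\sum_j\ell_j-\sum_k\tilde\ell_k\Big|\le CK^{-10},\qquad\sup_j\ell_j+\sup_k\tilde\ell_k\le CK^2.$$

**Proof.** Put $z_j=\langle x,A\xi_j\rangle$ and $y_k=\langle x,B\eta_k\rangle$. Let $p_j$ be the density of $\langle X,A\xi_j\rangle+a_jG$ under $P$. Let $q_k$ and $F_k$ be the densities of $\langle X,B\eta_k\rangle+b_kG$ under $Q$ and under $P$, respectively. Then

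$$\ell_j=\tfrac12\log(1+\lambda_j)+\tfrac12z_j^2-\log\frac{p_j(z_j)}{\gamma(z_j)},\tag{12}$$

and $\tilde\ell_k$ has the analogous expression in $\mu_k$, $y_k$ and $q_k$.

FIRST STEP (denominators). With $m_k=\max\{F_k(y_k),\gamma(y_k)\}$, one has

$$\mathbb E\frac1{(1+z_j^2)p_j(z_j)}\le C,\qquad\mathbb E\frac1{(1+y_k^2)m_k}\le C.\tag{13}$$

In case C.2, let $p$ be the density of $\zeta+aG$, where $\zeta$ is any random variable and $0<a\le1$. On an interval $\mathcal I$ of length $a$ one has $p\ge\gamma(1)\mathbb P(\zeta\in\mathcal I)/a$. Summing over a partition into such intervals gives $\mathbb E[1/((1+\zeta^2)p(\zeta))]\le C$, which covers both claims.

In case C.1, $|y_k|\le C$, so $m_k\ge c$. The density $f_{Z_j}$ is at least $1/(2M)$ on an interval of fixed length around $z_j/s_j$, and hence $p_j(z_j)\ge c$.

This also proves (i). For $j\le D$, the boundedness of the score densities gives $\ell_j,\tilde\ell_j\ge c$. If $\lambda_j\le1$, then $\ell_j\le(\lambda_j+x_j^2)/2$, so $\mathbb E\ell_j\le C\lambda_j$. For the $O(D)$ other indices, (12), (13) and Jensen's inequality give $\mathbb E\ell_j\le\frac12\log(1+\lambda_j)+C$. These bounds sum to at most $CD$.

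SECOND STEP (matching). Call $(j,k)$ a *pair* if $1-U_{jk}^2\le K^{-6}$. Each index belongs to at most one pair. For a pair, choose the sign of $\eta_k$ so that $U_{jk}>0$, and put $r=R_{jk}$ and $\beta=\rho_j+\delta=\tilde\rho_k+\delta$. Then

$$\|R\eta_k-\xi_j\|+\|\overline R\eta_k-\xi_j\|\le C\beta.$$

By Lemma 6,

$$\sum_{\text{pairs}}\beta(N_j+\tilde N_k)\le CD\delta,\qquad\sum_{j\text{ unpaired}}N_j+\sum_{k\text{ unpaired}}\tilde N_k\le CK^3D\delta.\tag{14}$$

Let $\mathcal G$ be the event on which all $|z_j|$ and $|y_k|$ are at most $K$, $|y_k-z_j|\le K\beta$ for all pairs, and $\|Ax\|^2\le K^{10}D$.

For a pair, $\sigma_P(B\eta_k-A\xi_j)\le C\beta$ and $\beta\ge\delta$. Also $\sum_j\sigma_P(A\xi_j)^2+\sum_k\sigma_P(B\eta_k)^2\le CD$, by Lemma 5(i). So (4) and Markov's inequality give

$$\mathbb P(\mathcal G^c)\le CK^{-m}D\delta^{-2}+CK^{-10}\le CK^{-10}.$$

THIRD STEP (numerators). Put $u_j=p_j-\gamma$ and $v_k=q_k-\gamma$, and denote Fourier transforms by hats. Then

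$$\hat u_j'(\tau)+\tau\hat u_j(\tau)=e^{-a_j^2\tau^2/2}S_j(\tau).$$

Any function $w$ with $w(0)=0$ satisfies

$$|w(\tau)|\le|\tau|\sup_{|y|\le|\tau|}|w'(y)+yw(y)|,\tag{15}$$

so $|\hat u_j(\tau)|\le N_j|\tau|^3$.

One also has $|\hat u_j(\tau)|\le Cs_j^2(1+|\tau|)^{-m}$. This follows from A.3 if $s_j^2>1/2$, and from the Gaussian factor otherwise. Splitting the Fourier inversion integral at $|\tau|=K$,

$$\|u_j\|_\infty+\|u_j'\|_\infty\le C(K^5N_j+\delta s_j^2),\tag{16}$$

and likewise for $v_k$.

Next, Lemma 5(ii) gives $|\hat F_k-\hat q_k|(\tau)\le C\tilde\delta_k\tau^2e^{-b_k^2\tau^2/2}$. If $\tilde s_k^2>1/2$, then $\sigma_P(B\eta_k)\ge1/2$, so both transforms are $O((1+|\tau|)^{-m})$ by (3). Therefore, for every $k$,

$$\|F_k-q_k\|_\infty\le C(K^3\tilde\delta_k+\delta\tilde s_k^2).\tag{17}$$

For a pair, put $w(\tau)=\hat v_k(\tau)-\hat u_j(r\tau)$. Since $a_jr=U_{jk}b_k$,

$$w'+\tau w=e^{-b_k^2\tau^2/2}\tilde S_k(\tau)-re^{-U_{jk}^2b_k^2\tau^2/2}S_j(r\tau)-(1-r^2)\tau\hat u_j(r\tau).$$

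In the $j$th term of (11), the product differs from 1 by at most $C\beta^2\tau^2$, while $r$ and $\overline R_{jk}$ differ from 1 by at most $C\beta$. Hence

$$|w'+\tau w|\le C\big(\tilde\delta_k+\beta(N_j+\tilde N_k)\big)(1+|\tau|)^4.$$

By (15) and the same splitting of the integral,

$$\|v_k-r^{-1}u_j(\cdot/r)\|_\infty\le CK^6\big(\tilde\delta_k+\beta(N_j+\tilde N_k)\big)+C\delta(s_j^2+\tilde s_k^2).\tag{18}$$

FOURTH STEP (conclusion). Work on $\mathcal G$, and consider three kinds of relative error.

For an unpaired $j$,

$$|\gamma(z_j)/p_j(z_j)-1|\le\|u_j\|_\infty/p_j(z_j).$$

For an unpaired $k$, both $|q_k(y_k)/m_k-1|$ and $|\gamma(y_k)/m_k-1|$ are at most

$$(\|F_k-q_k\|_\infty+\|v_k\|_\infty)/m_k.$$

For a pair,

$$\frac{q_k(y_k)/\gamma(y_k)}{p_j(z_j)/\gamma(z_j)}-1=\frac{v_k(y_k)\gamma(z_j)/\gamma(y_k)-u_j(z_j)}{p_j(z_j)}.$$

Here $|y_k^2-z_j^2|\le2K^2\beta\le4/K$ and $|y_k/r-z_j|\le CK\beta$. So the last numerator is bounded in absolute value by

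$$C\|v_k-r^{-1}u_j(\cdot/r)\|_\infty+CK^2\beta(\|u_j\|_\infty+\|u_j'\|_\infty).$$

The bounds on all these numerators are deterministic. By (14), (16)–(18) and Lemma 5(iii), their sum is at most $CK^8D\delta$. By (13), the sum of the relative errors has expectation at most $CK^{10}D\delta=CK^{-20}$ on $\mathcal G$. Outside an event of probability $CK^{-10}$, that sum is thus at most $K^{-10}$, and

$$\Big|\sum_j\log\frac{p_j(z_j)}{\gamma(z_j)}-\sum_k\log\frac{q_k(y_k)}{\gamma(y_k)}\Big|\le CK^{-10}.$$

It remains to compare the first two terms of (12). By Lemma 5,

$$\log\det(I+\Sigma_Q)-\log\det(I+\Sigma_P)\le\operatorname{tr}A(\Sigma_Q-\Sigma_P)A\le C\sum_j\delta_j\le CD\delta,$$

and the same holds with $P$ and $Q$ exchanged. Also $B^2-A^2=A\mathcal EB$, so on $\mathcal G$

$$\big|\|Ax\|^2-\|Bx\|^2\big|\le C\delta\|Ax\|^2\le CK^{-20}.$$

This proves the first bound in (ii).

For the second, Jensen's inequality gives $\ell_j\le CK^2$ on $\mathcal G$ when $\lambda_j\le1$. For the $O(D)$ other indices, (13) gives $p_j(z_j)\ge e^{-K}$ simultaneously, except with probability $CDK^2e^{-K}$. Thus $p_j(z_j)\ge e^{-CK^2}$ for all $j$. The relative error bounds above then give $q_k(y_k)\ge e^{-CK^2}$ for all $k$, and (12) completes the proof. ■

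## References

J.-B. Aubin, E. G. Bongiorno, and A. Goia. The correction term in a small-ball probability factorization for random curves. *J. Multivariate Anal.*, 189, 2022.

A. Auddy and M. Yuan. Large-dimensional independent component analysis: statistical optimality and computational tractability. *Ann. Statist.*, 53, 2025.

E. G. Bongiorno and A. Goia. Some insights about the small ball probability factorization for Hilbert random elements. *Statist. Sinica*, 27:1949–1965, 2017.

A. Chen and P. J. Bickel. Consistent independent component analysis and prewhitening. *IEEE Trans. Signal Process.*, 53:3625–3632, 2005.

P. Comon. Independent component analysis, a new concept? *Signal Processing*, 36:287–314, 1994.

A. Delaigle and P. Hall. Defining probability density for a distribution of random functions. *Ann. Statist.*, 38:1171–1193, 2010.

I. Diakonikolas, D. M. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *Proc. FOCS*, 2017.

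J. Eriksson and V. Koivunen. Characteristic-function-based independent component analysis. *Signal Processing*, 83:2195–2208, 2003.

F. Ferraty and P. Vieu. *Nonparametric functional data analysis*. Springer, 2006.

F. Ferraty, N. Kudraszow, and P. Vieu. Nonparametric estimation of a surrogate density function in infinite-dimensional spaces. *J. Nonparametr. Stat.*, 24:447–464, 2012.

T. Gasser, P. Hall, and B. Presnell. Nonparametric estimation of the mode of a distribution of random curves. *J. R. Stat. Soc. Ser. B*, 60:681–691, 1998.

N. Goyal, S. Vempala, and Y. Xiao. Fourier PCA and robust tensor decomposition. In *Proc. STOC*, 2014.

A. M. Kagan, Yu. V. Linnik, and C. R. Rao. *Characterization problems in mathematical statistics*. Wiley, 1973.

M. Ledoux and M. Talagrand. *Probability in Banach spaces*. Springer, 1991.

M. A. Lifshits. On the lower tail probabilities of some random series. *Ann. Probab.*, 25:424–442, 1997.

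J. Mourtada. Quantitative characterization of Gaussian small ball probabilities. arXiv:2611.17071, 2026.

V. V. Petrov. *Sums of independent random variables*. Springer, 1975.

R. J. Samworth and M. Yuan. Independent component analysis via nonparametric maximum likelihood estimation. *Ann. Statist.*, 40:2973–3002, 2012.

A. N. Tikhomirov. On the convergence rate in the central limit theorem for weakly dependent random variables. *Theory Probab. Appl.*, 25:790–809, 1980.
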